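# Online Service Migration Across Arbitrarily Many Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A virtual server that follows its clients through the networks of several providers pays hop distances for requests, a price $\beta$ per migration, and a roaming fee $\pi\ge\beta$ per provider boundary crossed. This paper asks what an online algorithm can guarantee regardless of how many providers there are and how they are interconnected. Suppose that every provider is connected, has at most $n_1$ nodes and has diameter at most $D$, and let
$$\rho=\min\{D,\ \sqrt{n_1},\ \sqrt{D\pi/\beta}\}.$$
We give a deterministic $O(\rho)$-competitive algorithm. For $\pi\ge\rho$, this is optimal in the worst case over such networks, even among randomized algorithms.

The same analysis applies to migration with two arbitrary metrics, one for access and one for movement. If they agree up to distortion $K$, the optimal worst-case ratio is $\Theta(\sqrt K)$, whereas page migration algorithms give $O(K)$. We also prove a deterministic lower bound of $\Omega(n^{1/3})$ on $n$-node networks whose provider graph has diameter three. It contradicts a polylogarithmic bound stated in earlier work.

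## I. Introduction

Network virtualization lets an operator move a running service towards its users, even into the infrastructure of another company. Arora, Bienkowski, Feldmann, Schaffrath and Schmid [1] proposed a competitive model for this situation. A request is charged for every hop it travels. A migration is charged a fixed price for the transfer, plus a fee for every boundary between infrastructure providers (PIPs) that it crosses.

The guarantees stated in [1] deteriorate as providers join. They depend on the number $k$ of providers or the number $n$ of nodes, and on the diameter $\Delta$ of the graph formed by the providers. Yet the two charges are related, since a path with many boundaries also has many hops. The converse fails only because a provider hides a whole network behind one fee. This suggests a different question: *how much does migration online cost if we bound the individual providers, and allow any number of them?*

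We answer this question up to a constant factor. The algorithm keeps track of the node at which an optimal schedule for the past requests ends. It follows this node at two speeds, slowly when choosing a provider and quickly when choosing a node inside that provider.

### A. Related Work

**Service Migration.** If all migrations cost the same, ratio $O(\log n)$ is achievable with randomization [6] and deterministically, by moving to gravity centers [1], [5]. For unequal prices, these bounds are multiplied by the spread of the prices, as is the bound for several servers in [13].

The closest work is Section IV of [1], whose model we use. It states a randomized ratio $O(\log k\,(\log n_1+\Delta))$ and a deterministic ratio $O(\log n\,(\log n_1+\Delta))$. Theorem V.5 shows that no deterministic algorithm has the latter guarantee.

**Page Migration.** If migration cost is proportional to access distance, we obtain the problem of Black and Sleator [7], which has constant-competitive algorithms [2], [4]. Batches of requests and several servers are treated in [11], again with one metric. Applying a page migration algorithm to two metrics of distortion $K$ gives ratio $O(K)$, and applying it to the provider graph gives $O(D)$. We know of no better earlier bounds that are independent of the network size.

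**Task Systems.** Our problems are metrical task systems on $n$ states. Hence they admit the deterministic ratio $2n-1$ [8] and the randomized ratio $O(\log^2 n)$ [9].

**Techniques.** Postponing a move until access costs have paid for it is the rent-or-buy rule [12], which [14] uses for cloud migration. Tables of optimal prefix costs underlie work function algorithms, and [3] imitates the optimal schedule on two states. Lemma III.1 uses the averaging idea of Move-To-Min [2]. The two set families in Section V are familiar from set chasing on uniform metrics; see Lemmas 12 and 14 of [10]. Our main new ingredient is the count over distance scales in Lemma III.2.

### B. Contributions and Organization

Section II describes the model. Section III presents the algorithm LEAD, which selects providers, and shows that it yields ratio $O(\sqrt K)$ for two metrics of distortion $K$. Section IV extends it to the $O(\rho)$-competitive algorithm ROAM, for hop-count access costs, constant bandwidth, connected providers and $\pi\ge\beta$. Section V proves the randomized lower bounds $\Omega(\min\{\rho,\pi\})$ and $\Omega(\sqrt K)$, and the deterministic lower bound $\Omega(n^{1/3})$. Section VI concludes.

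## II. Architecture

### A. Cost Model

An *$(n_1,D)$-network*, where $1\le D<n_1$, is a finite connected graph $G=(V,E)$ whose nodes are partitioned into providers. Each provider induces a connected subgraph with at most $n_1$ nodes and diameter at most $D$. We write $V(u)$ for the provider containing $u$ and $d$ for the hop distance. The distance from a node to a set is the distance to its nearest element.

Let $H(u,v)$ be the least number of provider boundaries on a path from $u$ to $v$. This is the distance between $V(u)$ and $V(v)$ in the provider graph. Migration from $u$ to $v\ne u$ costs
$$m(u,v)=\beta+\pi H(u,v),\qquad \pi\ge\beta>0,$$
and $m(u,u)=0$.

A *two-metric system of distortion $K$* is a finite set $V$ with an access metric $d$ and a migration metric $m$ such that $\lambda m\le d\le K\lambda m$ for some $\lambda>0$. We use the same notation for it. Scale both metrics by a common factor so that $\lambda m\ge1$ on distinct points. Then make every point a provider, and put $H=\lambda m$, $\pi=1/\lambda$ and $\beta=0$.

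Section III uses only the following properties, for parameters $1\le K\le S$.

- **(P1)** $H(u,v)\le d(u,v)$, and $H(u,v)\ge1$ whenever $V(u)\ne V(v)$.
- **(P2)** $d(u,V(v))\le K\,H(u,v)$, and every provider has $d$-diameter at most $K$.
- **(P3)** Let $0<\delta\le K$. The nodes visited by a sequence of migrations of total cost less than $\pi$ can be partitioned into at most $3S/\delta$ sets of $d$-diameter at most $\delta$.

**Lemma II.1.** *A two-metric system of distortion $K$ satisfies (P1)–(P3) with $S=K$. An $(n_1,D)$-network satisfies them with $K=D+1$ and $S=\min\{n_1,K\pi/\beta\}$.*

*Proof.* In a two-metric system, (P1) and (P2) are immediate, and a sequence as in (P3) visits a single node.

In a network, (P1) is clear. From any node of a provider, an adjacent provider can be reached in $D+1$ hops, which gives (P2).

A sequence as in (P3) stays in one provider. It visits at most $1+\pi/\beta\le 2K\pi/(\beta\delta)$ nodes, which we may take as singletons. Alternatively, list the provider's nodes along a tour of a spanning tree, and cut the list into pieces of $\lfloor\delta\rfloor+1$ consecutive entries. This covers the provider by at most $1+2n_1/\delta\le3n_1/\delta$ sets of diameter at most $\delta$. ∎

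### B. Competitive Analysis

There is one server, initially at $v_0$. As in [1], each round has three parts: a multiset $\sigma$ of requests arrives, the algorithm may migrate, and it pays $\sum_{r\in\sigma}d(r,v)$ at its new position $v$.

An algorithm is $\gamma$-competitive if its expected cost is at most $\gamma\cdot\mathrm{OPT}$ plus a constant independent of the requests, where OPT is the optimal offline cost. Our upper bounds are deterministic and need no additive constant. Our lower bounds allow one, and they hold against oblivious adversaries.

**Lemma II.2.** *For the upper bounds we may assume that $\pi\ge1$ and that every round contains one request. Removing these assumptions turns ratio $\gamma$ into $2\gamma+1$.*

*Proof.* Let $M=\lceil1/\pi\rceil$, and simulate the algorithm with prices $M\beta$ and $M\pi$. This changes none of $K$, $S$ and $\rho$.

For a nonempty round $\sigma$, let $\bar r$ minimize $F(v)=\sum_{r\in\sigma}d(r,v)$. For every $v$, the triangle inequality gives
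$$|\sigma|\,d(\bar r,v)\le2F(v),\qquad F(v)\le F(\bar r)+|\sigma|\,d(\bar r,v).\tag{1}$$
Give the simulation $M|\sigma|$ successive requests at $\bar r$. Among the positions from which it serves them, use one closest to $\bar r$ to serve $\sigma$.

By the first inequality, the simulated optimum is at most $2M\cdot\mathrm{OPT}$. The real positions form a subsequence of the simulated ones. By the second inequality, the real cost is therefore at most $1/M$ times the simulated cost, plus the sum of the values $F(\bar r)$. That sum is at most OPT. ∎

Accordingly, Sections III and IV consider single requests $r_1,\dots,r_T$, one per *step*.

## III. Competitive Provider Selection

Let $W_t$ be the optimal cost of serving $r_1,\dots,r_t$, and fix a schedule $O^t=(o^t_0,\dots,o^t_t)$ attaining it. Its last position $\ell_t=o^t_t$ is the *leader* at time $t$. In particular, $W_0=0$ and $\ell_0=v_0$. The dynamic program in Section V of [1] computes $W_t$ and a leader as soon as $r_t$ is known.

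The schedules $O^t$ need not extend one another. However, the first $u$ steps of any schedule cost at least $W_u$. Hence, for $u\le t$,
$$O^t\text{ pays at most }W_t-W_u\text{ in steps }u+1,\dots,t.\tag{2}$$
Taking $u=t-1$ gives $\sum_t d(r_t,\ell_t)\le W_T$. Thus the leaders have small total access cost, although following all of them may be expensive.

### A. The LEAD Algorithm

> LEAD keeps a pointer $p$, initially $v_0$, and a counter, initially zero. In step $t$, it adds $y_t=d(r_t,V(p))$ to the counter. If the counter is now at least $\pi H(p,\ell_t)$, it sets $p:=\ell_t$ and resets the counter, and the current *phase* ends with this step. It then selects the provider $V(p)$.

Let $p_t$ be the pointer after step $t$. The *selection cost* is
$$\sum_t\bigl(\pi H(p_{t-1},p_t)+d(r_t,V(p_t))\bigr).$$
It treats migrations inside a provider as free. In a two-metric system, it is the actual cost of keeping the server at $p_t$.

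Define the *price* of a phase as the sum of $y_t$ over its steps without a reset, plus the cost of the pointer move at its end. The last phase may be unfinished, in which case it has no such move. A request that causes a reset is served from the leader's provider. The selection cost is therefore at most $W_T$ plus the sum of all prices.

A phase $I$ that starts with step $\tau+1$ uses the pointer $\ell_\tau$. The reset rule gives
$$\operatorname{price}(I)\le2\sum_{t\in I}y_t,\qquad \operatorname{price}(I)\le2\pi\max_{t\in I}H(\ell_\tau,\ell_t).\tag{3}$$

For the analysis, divide time into *epochs* of $N=\lceil\pi\rceil\le2\pi$ steps. Put $t_e=\min\{eN,T\}$ for $e\ge0$, and $t_{-1}=0$. Epoch $e\ge1$ consists of steps $t_{e-1}+1,\dots,t_e$. Its *budget* is
$$B_e=W_{t_e}-W_{t_{e-2}},$$
so that $\sum_eB_e\le2W_T$. We first show that during an epoch all the optimal schedules are close in $H$.

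**Lemma III.1.** *Any two nodes of the form $o^t_u$ with $t_{e-1}\le u\le t\le t_e$ are at $H$-distance at most $2B_e/\pi$.*

*Proof.* For $e=1$, each such node is within $H$-distance $B_1/\pi$ of $v_0$.

Let $e>1$, and let $\mu$ and $\alpha$ be the migration and access costs of $O^t$ after step $t_{e-2}$. By (2), $\mu+\alpha\le B_e$. For every step $w$ of epoch $e-1$, (P1) gives
$$H(o^t_u,r_w)\le\mu/\pi+d(o^t_w,r_w).$$
The average of the right side over these $N$ steps is at most $\mu/\pi+\alpha/N\le B_e/\pi$. For two nodes, apply the triangle inequality through $r_w$ and average over $w$. ∎

By (3) and Lemma III.1,
$$\operatorname{price}(I)\le4\sum_{e\,:\,I\text{ meets epoch }e}B_e.\tag{4}$$
This will suffice for phases that cross an epoch boundary.

For the other phases, the idea is that a leader's provider cannot be far from a place that has recently issued many requests. If it were, the leader's schedule would have paid either for those requests or for moving away from them. So each place can be expensive for LEAD only briefly, and it remains to count the places.

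**Lemma III.2.** *The phases contained in epoch $e$ have total price $O(\min\{K,\sqrt S\})\cdot B_e$.*

*Proof.* Write $B=B_e$ and $R=B/\pi$. If $R<1/2$, then by Lemma III.1 and (P1) the leaders at times $t_{e-1},\dots,t_e$ lie in one provider. All the prices are then zero by (3). So assume $R\ge1/2$.

Let $o_t=o^{t_e}_t$ and $z_t=d(r_t,o_t)$. By (2), the $z_t$ sum to at most $B$ over the epoch. For every step of a phase contained in the epoch, Lemma III.1 and (P2) give
$$y_t\le z_t+2KR.\tag{5}$$
There are at most $2\pi$ such steps, so by (3) the total price is at most $2(B+4KB)$. This proves the bound $O(K)B$.

Call one of these steps *critical* if $y_t>\max\{\sqrt S\,R,\,16z_t\}$. The values $y_t$ of the noncritical steps sum to at most $(2\sqrt S+16)B$. A critical step has *scale* $X\in\{2^j\sqrt S\,R:j=0,1,\dots\}$ if $X<y_t\le2X$. By (5), only scales $X<3KR$ occur.

*Forming groups.* Fix such a scale, and put
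$$\delta=X/8,\qquad\theta=\pi\max\{1,\delta/K\}.$$
Critical steps of this scale have $z_t<\delta$. Moreover, for any nodes $a,b$,
$$\pi H(a,b)<\theta\quad\Longrightarrow\quad d(a,V(b))\le\delta.\tag{6}$$
This follows from (P1) if $\delta\le K$, and from (P2) otherwise.

Let $\Psi_t$ be $W_t-W_{t_{e-1}}$ plus the cost of $O^{t_e}$ in steps $t_{e-1}+1,\dots,t$. During the epoch, $\Psi_t$ is nondecreasing and lies in $[0,2B]$. The steps with a common value of $\lfloor\Psi_t/\theta\rfloor$ form a *segment*. There are at most $1+2B/\theta$ segments. If $u\le t$ lie in one segment, then $W_t-W_u<\theta$, and $O^{t_e}$ pays less than $\theta$ in steps $u+1,\dots,t$.

We partition the nodes $o_t$ of each segment into sets of diameter at most $2\delta$.

- If $\delta\le K$, then $\theta=\pi$, and (P3) gives at most $24S/X$ sets per segment. There are at most $1+2R\le4R$ segments.
- If $\delta>K$, one set per segment suffices, since (6) and (P2) bound its diameter by $\delta+K$. There are at most $1+16KR/X\le19KR/X$ segments.

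A *group* consists of the critical steps of scale $X$ that lie in one segment and whose nodes $o_t$ lie in one set. In both cases there are at most $96SR/X$ groups of scale $X$. Summing over the scales, there are at most $192\sqrt S$ groups in total.

*Charging a group.* Fix a nonempty group, with last step $t$, and *mark* the phase containing $t$. Suppose that this phase starts with step $\tau+1$, and consider a step $u\le\tau$ of the group. By (2),
$$\pi H(o^\tau_u,\ell_\tau)\le W_\tau-W_u\le W_t-W_u<\theta.$$
Hence $d(o^\tau_u,V(\ell_\tau))\le\delta$ by (6). Also, $d(r_t,r_u)\le z_t+2\delta+z_u\le4\delta$. It follows that
$$8\delta<y_t=d(r_t,V(\ell_\tau))\le4\delta+d(r_u,o^\tau_u)+\delta.$$
Since $y_u\le16\delta$, we obtain $y_u\le6\,d(r_u,o^\tau_u)$.

The distances $d(r_u,o^\tau_u)$ are access costs of the single schedule $O^\tau$ in this epoch, so by (2) they sum to at most $B$. Consequently, the steps of the group outside its marked phase have $\sum y_u\le6B$.

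*Summing up.* Each marked phase has price at most $4B$ by (4). For the unmarked phases, use the first bound in (3). The total price is at most
$$192\sqrt S\,(4B+12B)+2(2\sqrt S+16)B=O(\sqrt S)\,B.\qquad∎$$

**Theorem III.3.** *Under (P1)–(P3) and $\pi\ge1$, the selection cost of LEAD is $O(\min\{K,\sqrt S\})\cdot W_T$. Consequently, every two-metric system of distortion $K$ admits a deterministic $O(\sqrt K)$-competitive algorithm.*

*Proof.* An epoch meets at most two phases that are not contained in it. By (4), the phases crossing epoch boundaries have total price at most $8\sum_eB_e\le16W_T$. Lemma III.2 bounds the remaining prices. The second statement follows from Lemmas II.1 and II.2. ∎

### B. Remarks

LEAD does not need to know $K$ or $S$. Epochs, scales and groups occur only in the analysis.

The two-metric statement also covers substrates with arbitrary latencies and bandwidths. The general migration cost of [1], a bottleneck term plus roaming fees, is a metric when minimized over paths. Its distortion with respect to the latency metric then plays the role of $K$.

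## IV. Inter-Provider Migration

In an $(n_1,D)$-network, we must also choose a node of the selected provider and pay $\beta$ for changing it. Running a separate competitive algorithm inside that provider could multiply the two ratios. Instead, we follow the same leader a second time and project the result into the provider. The two ratios then add.

### A. The ROAM Algorithm

Throughout this section, $K=D+1\ge2$ and $d_K=\min\{d,K\}$.

> ROAM runs LEAD. It also keeps an *anchor* $a$, initially $v_0$, and a second counter, initially zero. In step $t$, it adds $d_K(r_t,a)$ to this counter. If the counter is now at least $\beta$, it sets $a:=\ell_t$ and resets the counter, and the current *lap* ends with this step. It serves $r_t$ from the node of $V(p_t)$ closest to $a$, breaking ties by a fixed order.

The anchor is only a reference point and may lie in any provider. Let $a_t$ be the anchor after step $t$. The *anchor cost* is $\sum_t d_K(r_t,a_t)$, plus $\beta$ for every change of the anchor.

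**Lemma IV.1.** *The anchor cost is $O(\log K)\cdot W_T$.*

*Proof.* If $W_T<\beta$, no schedule $O^t$ migrates. The anchor then stays at $v_0$, and its cost is at most $W_T$. So assume $W_T\ge\beta$.

The requests that end laps contribute at most $\sum_td(r_t,\ell_t)\le W_T$. Apart from them, each lap costs at most $2\beta$, including an unfinished last lap. It therefore suffices to show that there are $O(\log K)\cdot W_T/\beta$ completed laps.

Let $\Psi_t$ be $W_t$ plus the cost of the first $t$ steps of $O^T$. Divide the times $0,\dots,T$ into segments according to $\lfloor\Psi_t/\beta\rfloor$. There are at most $3W_T/\beta$ segments. Fix one, with first time $b$. Throughout it, $O^T$ stays at one node $o$, and it pays less than $\beta$ in the segment's steps after $b$.

Consider the completed laps $\{\tau+1,\dots,\tau'\}$ with $\tau'$ in this segment. At most one has $\tau<b$. Among the others, there is at most one in which $O^T$ pays $\beta/2$ or more. Discard these two laps.

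In each remaining lap the counter reaches $\beta$, and $d_K(r_t,\ell_\tau)\le d(r_t,o)+d_K(o,\ell_\tau)$. Hence
$$(\tau'-\tau)\,d_K(o,\ell_\tau)>\beta/2.$$
By (2), $O^\tau$ pays less than $\beta$ in steps $b+1,\dots,\tau$, so it serves them all from $\ell_\tau$. Adding the access costs of $O^\tau$ and $O^T$ in these steps gives
$$(\tau-b)\,d(o,\ell_\tau)<2\beta.$$
The first inequality shows that $\ell_\tau\ne o$, so $d(o,\ell_\tau)\ge1$. The two inequalities now imply
$$\tau-b<2\beta,\qquad\tau'-\tau>\frac{\beta}{2K},\qquad\tau'-b>\frac54(\tau-b).$$
Thus the offset $\tau-b$ exceeds $\beta/(2K)$ from the second remaining lap on. It grows by a factor of at least $5/4$ with each further lap, and it stays below $2\beta$. So $O(\log K)$ laps end in the segment. ∎

**Theorem IV.2.** *On every $(n_1,D)$-network with $\pi\ge\beta>0$, ROAM, combined with the reduction of Lemma II.2, is $O(\rho)$-competitive, where*
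$$\rho=\min\{D,\ \sqrt{n_1},\ \sqrt{D\pi/\beta}\}.$$

*Proof.* Let $U=V(p_t)$, and let $v$ be the node of $U$ closest to $a_t$. Then
$$d(r_t,v)\le d(r_t,a_t)+d(a_t,U)\le2d(r_t,a_t)+d(r_t,U).$$
Also, $d(r_t,v)\le d(r_t,U)+K$. So the access cost in step $t$ is at most $d(r_t,U)+2d_K(r_t,a_t)$.

The server moves only if the selected provider or the anchor changes. If the provider changes, the move costs $\beta+\pi H(p_{t-1},p_t)\le2\pi H(p_{t-1},p_t)$. Otherwise it costs $\beta$.

The cost of ROAM is therefore at most twice the sum of the selection cost and the anchor cost. By Theorem III.3 and Lemma IV.1, this is $O(\min\{K,\sqrt S\}+\log K)\cdot W_T$. Finally, the parameters of Lemma II.1 satisfy $\sqrt K\le\min\{K,\sqrt S\}\le2\rho$. ∎

### B. Remarks

A concern raised in [1] is that providers keep their topologies secret. For single requests, ROAM needs only the provider graph, measured distances, and one table entry from each provider. Let $w_t(v)$ be the optimal cost of serving $t$ requests and ending at $v$, and let $M_t(U)=\min_{v\in U}w_t(v)$. Then
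$$w_t(v)=d(r_t,v)+\min\Bigl\{w_{t-1}(v),\ \min_U\bigl(M_{t-1}(U)+\beta+\pi H(U,V(v))\bigr)\Bigr\}.$$
Each provider can maintain its own entries and announce $M_t(U)$ together with a node attaining it. Given the distances, a step takes $O(n+k^2)$ operations in total.

If $\pi<\rho$, one can simply serve every round from the point $\bar r$ of Lemma II.2. Its access cost is at most that of OPT. By (1) and $m\le2\pi d$, the $m$-distance from $\bar r$ to the position of OPT is at most $4\pi$ times OPT's access cost in that round. By the triangle inequality, this strategy is $(1+8\pi)$-competitive.

## V. Lower Bounds

All our lower bounds use one construction. Its requests are issued at hubs, and a chain of providers can serve a hub well only if it has a long branch leading towards it.

### A. The Network

Fix positive integers $g$ and $c$, put $q=gc$, and assume
$$q\ge2,\qquad g\le\pi/\beta,\qquad q\le\pi.\tag{7}$$
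Take an ordered set of *hubs*, each a single-node provider. Let $\mathcal F$ be a family of $q$-element sets of hubs that covers all hubs, and in which any two members intersect a common member. For each $A\in\mathcal F$, add the following.

- The *chain* of $A$ consists of $c$ providers. Each has a center and $g$ *legs*, which are paths of $qc$ edges starting at the center. The centers are joined in a path.
- The tips of the $q$ legs, taken in order along the chain, are joined to the $q$ hubs of $A$, taken in increasing order. Each of these *connectors* is a path of $c$ edges whose inner nodes are single-node providers.

Every provider has at most $q^2+1$ nodes and diameter at most $2qc$. The *region* of $A$ consists of its chain, its connectors and its hubs. Every node lies in some region. The server starts in a chain.

A *block at $h$* consists of $\lceil\pi/q\rceil$ rounds, each with one request at the hub $h$.

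**Lemma V.1.** *If the server is in the region of $A$ and $h\notin A$, then serving a block at $h$ costs at least $\pi c$.*

*Proof.* Let $Z$ consist of $h$, the connectors ending at $h$, and the chains of all sets containing $h$. It induces a tree, and it is disjoint from the region of $A$. The only nodes of $Z$ with a neighbor outside $Z$ are tips of legs that lead to other hubs. A path from $h$ that leaves $Z$ therefore traverses two complete legs. If the server stays outside $Z$, it pays at least $2qc\cdot\pi/q\ge\pi c$ for access.

A path from the region of $A$ first enters $Z$ in the chain of another set. To get there, it must visit a hub and then traverse a complete connector, crossing $c$ boundaries. So entering $Z$ costs at least $\pi c$. ∎

**Lemma V.2.** *Consider $q$ blocks at hubs of one set $A\in\mathcal F$. Suppose that the hubs come in increasing order, or that $c=1$. An offline algorithm starting in any chain can serve these blocks at cost at most $11\pi c$, ending in a chain.*

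*Proof.* Serve each block from the corresponding tip in the chain of $A$. The first tip can be reached through at most three chains and four connectors, which crosses at most $7c$ boundaries. The later moves cross fewer than $c$ boundaries in total. The fixed prices sum to at most $q\beta\le\pi c$. The access cost is at most $q\lceil\pi/q\rceil c\le2\pi c$. ∎

### B. Randomized Algorithms

**Lemma V.3.** *Under (7), there is a family $\mathcal F$ for which every randomized algorithm has ratio at least $q/22$.*

*Proof.* Take $q$ pairs of hubs, ordered pair by pair, and let $\mathcal F$ contain all sets with exactly one hub from each pair. Since $q\ge2$, any two members intersect a common member.

A *pass* consists of $q$ blocks. The $j$-th block is at a uniformly random hub of the $j$-th pair, chosen independently of everything before it. Before a block, fix a region containing the server. With probability $1/2$, its set omits the chosen hub. By Lemma V.1, the expected online cost of a pass is at least $q\pi c/2$.

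By Lemma V.2, the offline cost is at most $11\pi c$ per pass. Repeating passes makes any additive constant negligible. ∎

**Theorem V.4.**

*(a) For all integers $1\le D<n_1$ and all $\pi\ge\beta>0$, there is an $(n_1,D)$-network on which every randomized algorithm has ratio $\Omega(\min\{\rho,\pi\})$.*

*(b) For every $K\ge1$, there is a two-metric system of distortion $K$ on which every randomized algorithm has ratio $\Omega(\sqrt K)$.*

*Proof.* (a) Let $Q=\lfloor\min\{\rho,\pi\}/2\rfloor$. We may assume $Q\ge4$, since otherwise the claim is trivial. Choose
$$g=\min\{Q,\lfloor\pi/\beta\rfloor\},\qquad c=\lfloor Q/g\rfloor.$$
Then $Q/2\le q\le Q$, and (7) holds. Providers have at most $Q^2+1\le n_1$ nodes and diameter at most $2qc\le2Q^2/g$. If $g=Q$, this is $2Q\le D$. Otherwise $g\ge\pi/(2\beta)$, and it is at most $\rho^2\beta/\pi\le D$. Now apply Lemma V.3.

(b) We may assume $K\ge36$. Choose $g=1$ and $c=q=\beta=\pi=\lfloor\sqrt K/3\rfloor$. Providers have diameter at most $2q^2$. For distinct nodes we have $m=\pi(1+H)$, so (P1) and (P2) give
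$$\frac{m}{2\pi}\le d\le(2q^2+1)\,\frac m\pi.$$
The distortion is at most $4q^2+2\le K$, and Lemma V.3 applies. ∎

### C. Deterministic Algorithms

The networks of Lemma V.3 have exponentially many providers. Superpolynomially many are necessary, in view of the randomized $O(\log^2n)$ bound of [9]. Against deterministic algorithms, a few providers already force the ratio $\Omega(\sqrt{n_1})$.

**Theorem V.5.** *Let $q\ge2$ be an integer, $\beta\ge1$ and $\pi\ge q\beta$. There is a network with*
$$k=2q+2,\qquad n_1=q^2+1,\qquad n=(q+1)(q^2+2),\qquad\Delta=3$$
*on which every deterministic algorithm has ratio at least $q/11$. This is $\Omega(\sqrt{n_1})$ and $\Omega(n^{1/3})$.*

*Proof.* Take $c=1$ and $g=q$, and let $\mathcal F$ contain all $q$-element subsets of $q+1$ hubs. The provider graph is $K_{q+1,q+1}$ minus a perfect matching, which has diameter three.

Before each block, choose a region containing the online server, and request the hub missing from its set. By Lemma V.1, every block costs the algorithm at least $\pi$. Any $q$ consecutive blocks use at most $q$ hubs, and these lie in one member of $\mathcal F$. By Lemma V.2, they cost at most $11\pi$ offline. ∎

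### D. Remarks

Theorem V.5 contradicts the ratio $O(\log n\,(\log n_1+\Delta))$ stated for the algorithm $\mathrm{CEN}_k$ in Section IV of [1], which is $O(\log^2n)$ on these networks. The proof there charges OPT $\Omega(\beta)$ for every small epoch. However, a small epoch ends according to the counters of the provider hosting the *online* server, and OPT may be in another provider. The single-provider results of [1] are not affected by this example.

## VI. Conclusion

With hop-count access costs, constant bandwidth, connected providers and $\pi\ge\beta$, the best ratio that can be guaranteed on all $(n_1,D)$-networks is
$$\Theta\Bigl(1+\min\bigl\{D,\ \sqrt{n_1},\ \sqrt{D\pi/\beta},\ \pi\bigr\}\Bigr).$$
This follows from Theorem IV.2, the last remark of Section IV, and Theorem V.4. It holds both with and without randomization. For two arbitrary metrics of distortion $K$, the corresponding ratio is $\Theta(\sqrt K)$.

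We have not determined the optimal ratio when $k$ and $\Delta$ are restricted as well, or when $\pi<\beta$. In terms of $n$ alone, our results place the worst-case deterministic ratio for $\pi\ge\beta$ between $\Omega(n^{1/3})$ and $O(\sqrt n)$.
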